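# Higher-Order Auxiliary Scores Are Asymptotically Sufficient for Approximate Bayesian Computation in State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary likelihood-based approximate Bayesian computation (ABC) summarizes the data by the maximizer or the score of a tractable but misspecified likelihood. Its consistency rests on an identification condition that can rarely be checked, and existing guarantees of asymptotic sufficiency require the auxiliary model to encompass the true one. We show that both obstacles disappear when the score is supplemented by higher derivatives of the same likelihood, and that one three-parameter auxiliary model serves for all regular true models. It is the standard stochastic volatility model, applied to a bounded coding of the data. We prove that its derivatives at any single parameter value form a complete system for stationary laws and their perturbations. Finitely many derivatives therefore identify the true parameter and give Bayesian consistency. If their number grows with the sample size, however slowly, the expected Kullback–Leibler divergence between the exact posterior and the posterior given these derivatives tends to zero. The GARCH(1,1) likelihood is shown not to be complete. All assumptions are verified for a square root volatility model and a model with $\alpha$-stable returns, and those for consistency also for a model with $\alpha$-stable volatility.

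## 1 Introduction

Approximate Bayesian computation (ABC) retains those parameter draws whose simulated data resemble the observed data, as judged by a vector of summary statistics. What it can deliver is limited by the information in that vector. Following indirect inference (Gouriéroux *et al.*, 1993) and the efficient method of moments (Gallant and Tauchen, 1996), Drovandi *et al.* (2011, 2015) take the summaries from the likelihood of a tractable auxiliary model.

Martin *et al.* (2019) develop this approach for state space models (SSMs) and give conditions for Bayesian consistency. They leave two questions open. The first is identification. Their theorems assume that the limiting auxiliary estimator, or the limiting score, determines the true parameter, and they describe the analytical verification of such a condition as an open problem. The second is sufficiency. They point to a conflict between nesting the true model, which gives asymptotic sufficiency, and keeping the auxiliary model small. They settle for a small model and argue heuristically that a good one will lose little information.

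We answer both questions by using more of the auxiliary likelihood, while leaving the auxiliary model fixed. Fisher (1925) proposed that the information missed by the maximum likelihood estimator be recovered from successive derivatives of the log-likelihood. We prove that this works when the likelihood is the *wrong* one. Take the three-parameter stochastic volatility (SV) likelihood, and differentiate it at any one point. For every identifiable and regular stationary model, of any dimension:

- finitely many of these derivatives identify the parameter, and ABC based on them is consistent (Theorems 2 and 3);
- their information increases to the full Fisher information, and the posterior given them merges with the exact posterior (Theorem 4).

The auxiliary model need not resemble the true model in any way. Both conclusions follow from a completeness property (Theorem 1). Its proof expands the SV likelihood at large volatility levels. Each coefficient turns out to encode sums of moments over time configurations that share the same pairwise distances. Eisenstein's criterion then supplies enough configurations that are determined by their distances.

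The closest results on efficiency let the auxiliary model grow until it approximates the truth (Gallant and Long, 1997), or use a continuum of moment conditions (Carrasco *et al.*, 2007). Frazier *et al.* (2018) and Li and Fearnhead (2018) describe ABC for given summaries, with identification assumed. Shalizi (2021) and Wieck-Sosa and Shalizi (2026a,b) use $2d+1$ random Fourier features to identify a $d$-dimensional parameter. Their theorems require a suitable window length and analytic dependence on the true parameter, and they concern consistency rather than sufficiency. Our count of summaries in Theorem 2(ii) adapts the dimension argument of Sontag (2002).

Tadić and Doucet (2019) prove that likelihood rates are analytic under two-sided bounds on the transition density. Those bounds fail for the untruncated SV model, so we give a separate proof. It uses log-concavity, as Stannat (2005) does for filter stability. The link between pairwise distances and polynomial factorization is due to Rosenblatt and Seymour (1982).

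The paper is organized as follows. Section 2 sets out the algorithm and the summaries. Section 3 states the theory, and Section 4 applies it to the three volatility models of Martin *et al.* (2019). Section 5 concludes. Proofs of the results in Section 3 are in the Appendix.

## 2 ABC in state space models

### 2.1 An outline of ABC

The data $\mathbf y=(y_1,\dots,y_T)$ come from a stationary process with values in a Borel set $Y\subset\mathbb R^{d_y}$. Its law is $P_\phi$, with $\phi\in\Phi\subset\mathbb R^d$, and the true value is $\phi_0$. Typically $P_\phi$ is the observation law of an SSM that can be simulated but whose densities are intractable.

Accept/reject ABC draws $\phi$ from the prior $p(\phi)$ and pseudo data $\mathbf z$ from $P_\phi$. It keeps the draw if a summary $\eta(\mathbf z)$ is within $\varepsilon$ of $\eta(\mathbf y)$. The retained draws have density

$$
p_\varepsilon(\phi\mid\eta(\mathbf y))\propto p(\phi)\,P_\phi\{|\eta(\mathbf z)-\eta(\mathbf y)|\le\varepsilon\}. \tag{1}
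$$

As $\varepsilon\to0$, the target becomes the partial posterior $p(\phi\mid\eta(\mathbf y))$.

### 2.2 The auxiliary likelihood and its higher-order scores

The auxiliary model is $r_t=e^{x_t/2}\epsilon_t$. Here $x_t$ is a stationary Gaussian AR(1) process with mean $\mu$, autocorrelation $\rho$ and variance $v$, so that

$$
\beta=(\mu,\rho,v)\in\mathcal B=\mathbb R\times(0,1)\times(0,\infty).
$$

The errors are i.i.d. with a fixed density proportional to $g(\epsilon^2)$. We require the following throughout.

**Assumption G:** The function $g$ is positive and smooth on $[0,\infty)$, with $g(0)=1$. The map $x\mapsto-\log g(e^x)$ is convex. For each $j\ge1$, $(\log g)^{(j)}$ is bounded and $g^{(j)}(0)\ne0$.

Gaussian errors, with $g(w)=e^{-w/2}$, satisfy this assumption. So do Student $t$ errors with any fixed degrees of freedom. Up to a constant, the log-likelihood of squared returns $u=(u_1,\dots,u_n)$ is

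$$
\ell_n(u;\beta)=\log \mathbb E_\beta\prod_{t=1}^n e^{-x_t/2}g(u_te^{-x_t}). \tag{2}
$$

It can be evaluated by a recursion of one-dimensional integrals.

We apply (2) to a bounded Borel coding $\psi:Y\to[0,1]^q$ of the data, so that no moment conditions are needed. There are two versions.

- A *plain* coding has $q=1$ and is one-to-one. An example for squared returns is $\psi(y)=y/(1+y)$.
- An *oriented* coding is $\psi(y)=(\psi_0(y),0,1)$, where $\psi_0:Y\to(0,1)^{q-2}$ is one-to-one.

The likelihood (2) is unchanged when time is reversed. The markers $0,1$ of the oriented coding record the direction of time.

The auxiliary log-likelihood is

$$
L_n(y_1,\dots,y_n;\beta)=\ell_{qn}\big(\psi(y_1),\dots,\psi(y_n);\beta\big).
$$

The *scores up to order $k$* are

$$
\eta_k(\mathbf y;\beta)=\big(T^{-1}\partial_\beta^{\,j}L_T(\mathbf y;\beta)\big)_{1\le|j|\le k}, \tag{3}
$$

where $j$ is a multi-index. With $k=1$ and $\beta$ equal to the auxiliary maximum likelihood estimator (MLE), (3) is the score summary used by Martin *et al.* (2019).

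## 3 Higher-order auxiliary scores: Theory

### 3.1 Completeness

We need to handle differences and derivatives of stationary laws together. A *signed law* is a sequence $\nu=(\nu_n)$ of finite signed measures on $Y^n$ with two properties:

- the marginals of $\nu_{n+1}$ on its first $n$ and on its last $n$ coordinates both equal $\nu_n$;
- the total variation norms satisfy $\|\nu_n\|\le Cn^\gamma$ for some $\gamma<1$.

Every stationary probability law is a signed law. For a sequence $F=(F_n)$ of functions on $Y^n$, write

$$
\nu[F]=\lim_{n\to\infty}n^{-1}\int F_n\,d\nu_n .
$$

For a plain coding, let $\bar\nu$ be the average of $\nu$ and its time reversal. For an oriented coding, let $\bar\nu=\nu$.

**Theorem 1.** *For every signed law $\nu$, the function $\beta\mapsto\nu[L(\beta)]$ exists and is real analytic on $\mathcal B$, and $\partial_\beta^j\nu[L(\beta)]=\nu[\partial^j_\beta L(\beta)]$. If $\nu$ has total mass zero, and all derivatives of positive order of this function vanish at one point of $\mathcal B$, then $\bar\nu=0$.*

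**Remark 1:** Take $\nu=P-P'$. With an oriented coding, the limiting scores at one point separate any two stationary laws, ergodic or not. With a plain coding, they determine an ergodic law up to time reversal, which is the most that is possible. Sufficiency requires the theorem for general $\nu$, whose norms may be unbounded.

Martin *et al.* (2019) argue that SSMs admit no reduction by sufficiency. The next result gives a sharp form of this for the SV model. It also explains why its likelihood retains so much information.

**Proposition 1.** *Let $u,u'\in(0,\infty)^T$. The difference $\ell_T(u;\beta)-\ell_T(u';\beta)$ is constant on $\mathcal B$ if and only if $u'$ is $u$ or its reversal.*

Not every auxiliary model is complete. A linear Gaussian likelihood sees only means and autocovariances. GARCH also fails, however many derivatives are taken.

**Proposition 2.** *There is a one-parameter family of bounded stationary processes, with laws that are distinct even after averaging with their time reversals, for which the limiting GARCH(1,1) log-likelihood is the same function of the GARCH parameters. This holds for every innovation density for which that function is defined.*

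### 3.2 Identification and Bayesian consistency

The following assumptions concern the true model. They do not require it to be close to the auxiliary model.

**Assumption M:**

**(M1)** $\Phi$ is compact and convex with non-empty interior. The prior density is positive and continuously differentiable on $\Phi$.

**(M2)** Under $P_\phi$, the maximal correlation between $\{y_t:t\le0\}$ and $\{y_t:t\ge h\}$ is at most $C\vartheta^h$. The constants $C$ and $\vartheta<1$ do not depend on $\phi\in\Phi$.

**(M3)** The model is defined on a neighbourhood of $\Phi$. There the density $p_n(\cdot\mid\phi)$ of $n$ observations is continuously differentiable as a map into $L^1$, and $\|\nabla_\phi p_n\|_{L^1}\le Cn^\gamma$ for some $\gamma<1$.

By (M3), each directional derivative $e'\nabla P_\phi$ is a signed law of mass zero.

**(M4)** The map $\phi\mapsto\bar P_\phi$ is one-to-one on $\Phi$, and $e'\nabla\bar P_\phi\ne0$ for all $\phi\in\Phi$ and $e\neq0$.

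**(M5)** We have $\nabla_\phi p_n=p_nS_n$, and the Fisher information $I_n(\phi)=\mathbb E_\phi S_nS_n'$ satisfies $\operatorname{tr}I_n(\phi)\le Cn$ on $\Phi$. Either the coding is oriented, or every $P_\phi$ is time-reversible.

With an oriented coding, (M4) is just the global and first-order identifiability of the true model. Define

$$
b(\phi;\beta)=P_\phi[L(\beta)],\qquad b_k(\phi;\beta)=\big(\partial_\beta^jb(\phi;\beta)\big)_{1\le|j|\le k}.
$$

**Theorem 2.** *Assume (M1), (M3) and (M4).*

*(i) For every compact $\mathcal K\subset\mathcal B$ there are $k_0$ and $c>0$ such that*

$$
|b_k(\phi;\beta)-b_k(\phi';\beta)|\ge c|\phi-\phi'|\quad\text{for all }k\ge k_0,\ \phi,\phi'\in\Phi,\ \beta\in\mathcal K .
$$

*(ii) Fix $\phi_0\in\Phi$. For Lebesgue-almost every $(\beta_1,\dots,\beta_{d+1})\in\mathcal B^{d+1}$, the equations $b(\phi;\beta_l)=b(\phi_0;\beta_l)$, $l\le d+1$, have the unique solution $\phi=\phi_0$ in $\Phi$. For almost every choice of $2d+1$ points, this holds for all $\phi_0$ simultaneously.*

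**Theorem 3.** *Assume (M1)–(M4), and let $\varepsilon_T\to0$ with $\sqrt T\varepsilon_T\to\infty$.*

*(i) Let $\hat\beta(\mathbf y)$ be any statistic with values in a compact $\mathcal K\subset\mathcal B$. Use $\eta=\eta_k(\cdot\,;\hat\beta(\mathbf y))$ in (1), with fixed $k\ge k_0$. There is a constant $M$ such that the ABC posterior mass of $\{|\phi-\phi_0|>M\varepsilon_T\}$ tends to zero in $P_{\phi_0}$-probability.*

*(ii) For almost every $(\beta_1,\dots,\beta_{d+1})$, ABC based on the $d+1$ values $T^{-1}L_T(\cdot\,;\beta_l)$ is Bayesian consistent at $\phi_0$.*

**Remark 2:** One may take $\hat\beta$ to be the auxiliary MLE over $\mathcal K$. It need not converge, and the limiting auxiliary likelihood need not have a unique maximum. Thus the uniqueness, identification and deviation conditions (A5), (I2) and (I3) of Martin *et al.* (2019), and their score versions, are no longer assumed. The summary in (ii) needs neither optimization nor differentiation.

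### 3.3 Asymptotic sufficiency

Below, $\mathrm{KL}$ denotes Kullback–Leibler divergence, and $\mathbb E\,\mathrm{KL}$ is its average when $\phi$ is drawn from the prior and $\mathbf y$ from $P_\phi$.

**Theorem 4.** *Assume (M1)–(M5), fix any $\beta\in\mathcal B$, and write $\eta_k=\eta_k(\mathbf y;\beta)$.*

*(i) The limits $I(\phi)=\lim_T I_T(\phi)/T$ and $\Sigma_k(\phi)=\lim_T T\operatorname{Var}_\phi\eta_k$ exist. Let $D_k=\partial b_k/\partial\phi'$, and let $\Sigma_k^+$ be the Moore–Penrose inverse. For every $\phi\in\Phi$,*

$$
D_k'\Sigma_k^{+}D_k\ \uparrow\ I(\phi)\qquad\text{as }k\to\infty .
$$

*(ii) For every sequence $k_T\to\infty$,*

$$
\mathbb E\,\mathrm{KL}\big\{p(\cdot\mid\mathbf y)\,\big\|\,p(\cdot\mid\eta_{k_T})\big\}\to0 .
$$

*(iii) There are numbers $\delta_k\to0$ and, for large $k$, maps $\hat\phi_k$ into $\mathbb R^d$ with the following property. Let $s$ be either $\eta_k$ or $\hat\phi_k(\eta_k)$. Let $\tilde s=s+\varepsilon_TU$, where $U$ is independent and uniform on the unit ball, and $0\le\varepsilon_T=o(T^{-1/2})$. Then*

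$$
\limsup_{T\to\infty}\mathbb E\,\mathrm{KL}\big\{p(\cdot\mid\mathbf y)\,\big\|\,p(\cdot\mid\tilde s)\big\}\le\delta_k .
$$

**Remark 3:** The summaries in (ii) do not depend on the true model or on the prior. By Pinsker's inequality, the two posteriors also merge in total variation. No Bernstein–von Mises theorem for the exact posterior is assumed.

**Remark 4:** For $\varepsilon_T>0$, the density $p(\cdot\mid\tilde s)$ is exactly the output of (1) when the observed summary is replaced by $\tilde s$. This is the noisy ABC of Fearnhead and Prangle (2012). Part (iii) therefore covers positive tolerances. It also shows that the matching can be done in dimension $d$, however large $k$ is.

## 4 A case study of financial volatility models

### 4.1 Overview

We verify the assumptions for the three models of Martin *et al.* (2019), using a plain coding. Errors that are not stable are taken to be Gaussian. In each case $\Phi$ is any set satisfying (M1) inside the stated open parameter region. Three observations do most of the work.

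First, the maximal correlation in (M2) is at most that between the states $x_0$ and $x_h$, by the Markov property.

Second, suppose that the observations are a parameter-free function of complete data with a positive density that is $C^1$ in $\phi$. Suppose the complete-data score is a sum of martingale differences with locally bounded $p$th moments, where $1<p\le2$. The theorems of Scheffé and Vitali show that this density is $C^1$ in $L^1$, and marginalization preserves that property. The observed score is a conditional expectation of the complete score. Hence $\mathbb E|S_n|^p\le Cn$, by the inequality of von Bahr and Esseen (1965). This gives (M3) with $\gamma=1/p$. If $p=2$, it also gives the information bound in (M5).

Third, (M4) holds if $\phi$ is a smooth function of the expectations of finitely many reversal-invariant functions of the data. These functions may be bounded or, when $p=2$, have locally bounded moments of all orders.

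### 4.2 Square root stochastic volatility

Let $y_t=x_t^{1/2}w_t$, where

$$
dx_t=(\phi_1-\phi_2x_t)\,dt+\phi_3\sqrt{x_t}\,dW_t
$$

and all parameters are positive. The state is reversible. Its stationary law is gamma with shape $\kappa=2\phi_1/\phi_3^2$ and scale $s=\phi_3^2/(2\phi_2)$. Put $r=e^{-\phi_2}$. The Laguerre expansion of the transition law shows that the maximal correlation at lag $h$ is $r^h$.

With $c=1/\{s(1-r)\}$, a transition draws $N_t\sim\text{Poisson}(crx_{t-1})$ and then $x_t\sim\text{Gamma}(\kappa+N_t,\text{rate }c)$. The complete data $(N_t,x_t,w_t)$ therefore have square-integrable scores. Finally,

$$
\mathbb Ey_0^2=\kappa s,\qquad \mathbb Ey_0^4=3\kappa(\kappa+1)s^2,\qquad \operatorname{Cov}(y_0^2,y_1^2)=r\kappa s^2
$$

determine $\phi$ smoothly. Theorems 2, 3 and 4 all apply.

### 4.3 Conditionally $\alpha$-stable returns

Let $y_t=x_t^{1/\phi_4}w_t$ and $\log x_t=\phi_1+\phi_2\log x_{t-1}+\phi_3v_t$. Here $w_t$ is strictly stable with index $\phi_4\in(1,2)$ and skewness $-1$, while $|\phi_2|<1$ and $\phi_3>0$.

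The process $\phi_4^{-1}\log x_t$ is a Gaussian AR(1). It is reversible, with maximal correlation $|\phi_2|^h$. Together with $w_t$, it gives complete data with square-integrable scores, by Lemma 4 of the Appendix.

We have $P_\phi(y_0>0)=1/\phi_4$. The mean, variance and first autocovariance of $\log|y_t|$ then determine the other parameters smoothly. Theorems 2, 3 and 4 all apply.

### 4.4 Stochastic volatility with $\alpha$-stable errors

Let $y_t=x_t^{1/2}w_t$ and $\xi_t=\log x_t=\phi_1+\phi_2\xi_{t-1}+\phi_3v_t$. Here $v_t$ is strictly stable with index $\alpha=\phi_4\in(1,2)$ and skewness $-1$, while $0<\phi_2<1$ and $\phi_3>0$. The stationary law is stable, with location $\phi_1/(1-\phi_2)$ and scale $s=\phi_3(1-\phi_2^\alpha)^{-1/\alpha}$.

Up to a constant, $\xi_h$ is the sum of $K=\lfloor\phi_2^{-\alpha h}\rfloor$ independent copies of $\phi_2^h\xi_0$ and an independent remainder. The conditional expectations of a centred function of $\xi_h$ given the separate copies are orthogonal and have equal variances. So the maximal correlation is at most $K^{-1/2}$, as in Dembo *et al.* (2001).

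By Lemma 4, the complete-data scores have locally bounded moments of any order $p<\alpha$. This gives (M3).

The characteristic function of $\log w_t^2$ has no zeros. Hence that of $(\xi_0,\xi_1)$ is a known multiple of that of $(\log y_0^2,\log y_1^2)$. The marginal characteristic function gives $\alpha$, $s$ and the location. Moreover,

$$
-\log|\mathbb Ee^{i(\xi_0+\xi_1)}|=s^\alpha\{(1+\phi_2)^\alpha+1-\phi_2^\alpha\},
$$

and the expression in braces has a positive derivative in $\phi_2$. This gives (M4).

Thus Theorems 2 and 3 apply, and the three-parameter auxiliary likelihood identifies all four parameters. We do not claim (M5) here, since the complete-data information for $\phi_2$ is infinite.

## 5 Conclusions and discussion

The conflict between a small auxiliary model and asymptotic sufficiency arises from stopping at the first derivative. One standard three-parameter likelihood already carries all the first-order information about every model satisfying Assumption M.

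Some limits should be kept in view. The order $k_0$ and the rate of $\delta_k$ depend on the true model, and the proofs give no usable bounds on them. Theorem 2(ii) gives an explicit count, but for identification only. Theorem 4(ii) and (iii) are averages over the prior, at a fixed evaluation point $\beta$. We have assumed exact evaluation of (2), and we have not studied simulation cost. Whether the three-dimensional GARCH or unscented Kalman filter scores identify the particular models of Section 4 remains open.

## Appendix: Proofs

Constants $C$ may change from line to line.

### A.1 Almost additive sequences

Call $F=(F_n)$ *$a$-additive* if $|F_1|\le C$ and

$$
|F_{n+m}(y_{1:n+m})-F_n(y_{1:n})-F_m(y_{n+1:n+m})|\le C(n+m)^a .
$$

We call the quantity inside the modulus the *defect*.

Split $1,\dots,n$ into $J$ consecutive blocks of length at most $m$. Merge adjacent blocks in pairs, and repeat until one block remains. This gives

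$$
F_n-\sum_{\text{blocks}}F=\sum_{i\ge1}\sum_{l\le J_i}D_{il},\qquad J_i\le2^{1-i}J,\quad |D_{il}|\le C(2^im)^a. \tag{4}
$$

For each $i$, the $D_{il}$ depend on disjoint consecutive stretches of at most $2^im$ observations.

**Lemma 1.** *Let $F$ be $a$-additive.*

*(i) If $\nu$ is a signed law with $a+\gamma<1$, then $\nu[F]$ exists and $|n^{-1}\int F_nd\nu_n-\nu[F]|\le Cn^{a+\gamma-1}$.*

*(ii) Assume (M2) and $a\le1/4$. Then $\|F_n-\mathbb E_\phi F_n\|_p\le C_p\sqrt n$ for every $p$. If $n\ge m$ and all blocks except the first and last have length $m$, the left side of (4) has standard deviation at most $C\sqrt n\,m^{-1/4}$.*

*The constants depend only on those in the hypotheses.*

*Proof.* (i) Put $c_n=n^{-1}\int F_nd\nu_n$. Integrating (4) with $n=Jm$ gives $|c_{Jm}-c_m|\le Cm^{a+\gamma-1}$. Comparing both $c_n$ and $c_m$ with $c_{nm}$ proves the claim.

(ii) Take $J'$ functions of disjoint consecutive stretches, each bounded by one. By (M2), a joint cumulant of these functions is $O(\vartheta^h)$, where $h$ is the largest gap between their ordered indices. So every cumulant of their sum is $O(J')$, and every centred $L^p$ norm is $O(\sqrt{J'})$.

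Apply this for each $i$ in (4). The centred norm of the right side is at most

$$
C\sum_i(2^{-i}J)^{1/2}(2^im)^{1/4}\le CJ^{1/2}m^{1/4}.
$$

Taking $m=1$ gives the first claim, and $J\le3n/m$ gives the second. ∎

### A.2 Regularity of the auxiliary likelihood

Put $X_t=\mu-x_t$, $\lambda=e^{-\mu}$ and $\sigma^2=v(1-\rho^2)$. Then $\ell_n=-n\mu/2+\Lambda_n$, where

$$
\Lambda_n(u;\lambda)=\log\mathbb E\exp\Big\{-\sum_{t=1}^nV_t(X_t)\Big\},\qquad V_t(x)=-\frac x2-\log g(\lambda u_te^x).
$$

This also makes sense at $\lambda=0$. The *smoothing law* of $X_{1:n}$ is its Gaussian law reweighted by $\exp\{-\sum V_t(X_t)\}$.

In this subsection, constants are uniform in $n$, in $u\in[0,1]^n$, in bounded $\lambda\ge0$, and in $(\rho,v)$ in compact sets. The convex function $-\log g(e^x)$ tends to zero at $-\infty$, so it is non-decreasing. Hence $V_t$ is convex and $-1/2\le V_t'(x)\le Ce^x$.

**Lemma 2.** *The smoothing law has a representation $X_{t+1}=G_t(X_t)$, $0\le t<n$, with $X_0=0$. The $G_t$ are independent random $C^1$ maps with $0\le G_t'\le\rho$. Each $|G_t(0)|$ is stochastically dominated by $C(1+|Z|)$, with $Z$ standard normal.*

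*Proof.* Define

$$
H_t(x)=-\log\mathbb E\Big[\exp\Big\{-\sum_{s\ge t}V_s(X_s)\Big\}\,\Big|\,X_t=x\Big]
$$

under the Gaussian law. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $H_t$ is convex. Under the smoothing law, $X$ is Markov with transition density

$$
k_x(x')\propto\exp\{\rho xx'/\sigma^2-W(x')\},\qquad W(x')=x'^2/(2\sigma^2)+H_{t+1}(x').
$$

For $t\ge1$, let $G_t(x)$ be the quantile of $k_x$ at an independent uniform level. It is $C^1$ in $x$. Let $G_0$ be the constant map $X_1$.

Take $\delta>0$. The ratio $k_{x+\delta}(x')/k_x(x')$ increases in $x'$. The ratio $k_x(x'-\rho\delta)/k_{x+\delta}(x')$ is non-decreasing, because $W''\ge\sigma^{-2}$. Monotone likelihood ratios order quantiles, so

$$
G_t(x)\le G_t(x+\delta)\le G_t(x)+\rho\delta .
$$

Differentiation gives

$$
H_t'(x)=\sum_{s\ge t}\rho^{s-t}\,\mathbb E[V_s'(X_s)\mid X_t=x],
$$

with the expectation under the smoothing law. Hence $H_t'\ge-c$, where $c=1/\{2(1-\rho)\}$. Comparing likelihood ratios again gives $G_t(x)\le\rho x+c\sigma^2+\sigma Z_t$, with independent standard normal $Z_t$. It follows that $\mathbb E[e^{X_s}\mid X_t=0]\le C$ for $s\ge t$. Therefore $|H_t'(0)|\le C$.

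The mode of $k_0$ is thus bounded, since its modulus is at most $\sigma^2|H_{t+1}'(0)|$. Since $W''\ge\sigma^{-2}$, the distance of $G_t(0)$ from that mode is dominated by $\sigma|Z|$. The same argument applies to $X_1$, with $v$ in place of $\sigma^2$. ∎

Since $|X_t|\le\sum_{s<t}\rho^{t-1-s}|G_s(0)|$, every exponential moment of $|X_t|$ is uniformly bounded.

**Lemma 3.**

*(i) The defects of $\ell_n$, which equal those of $\Lambda_n$, are uniformly bounded.*

*(ii) For each $K\geq 1$, $|\partial_\lambda^K\Lambda_n|\le C_Kn$.*

*(iii) For each $a>0$, every $\beta^*\in\mathcal B$ has a complex neighbourhood on which all the $\ell_n(u;\cdot)$ are holomorphic and $\ell$ is $a$-additive, with a common constant.*

*Proof.* (i) Let $k(x,x')$ be the Gaussian density of $(X_n,X_{n+1})$ divided by the product of its marginals, so that $\log k$ is quadratic. Let $D$ be the defect.

Then $e^D$ is the mean of $k$ under the product of the smoothing laws of the two pieces. Also, $e^{-D}$ is the mean of $1/k$ under the smoothing law of the whole sequence. Jensen's inequality and the bounded second moments give $D\ge-C$ and $-D\ge-C$.

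(ii) The derivative is a finite sum of joint cumulants, under the smoothing law, of the sums $\sum_t\partial_\lambda^j\log g(\lambda u_te^{X_t})$, $1\le j\le K$. Each summand, and its derivative in $X_t$, is bounded by $Ce^{(K+1)|X_t|}$.

Consider one joint cumulant of summands. Suppose the largest gap between its ordered times runs from $s$ to $s+h$, with $h\ge1$. Restart the chain at time $s$ from an independent copy $X_s'$ of $X_s$, using the same maps $G_t$ afterwards. The new chain $X'$ is independent of $X_{1:s}$, and $|X_t-X_t'|\le\rho^{t-s}|X_s-X_s'|$.

Replacing $X$ by $X'$ after the gap makes the cumulant zero. By multilinearity and Hölder's inequality, the original cumulant is $O(\rho^h)$. Summing over the times gives $O(n)$.

(iii) Use the smoothing law at $\beta^*$. The ratio of the Gaussian state densities at $\beta$ and $\beta^*$ is $\exp\sum_{t<n}\delta_t(X_t,X_{t+1})$. Each $\delta_t$ is a quadratic polynomial whose coefficients are holomorphic in $\beta$ and vanish at $\beta^*$. Let $\tau$ bound their moduli, and define

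$$
P_tf(x)=\mathbb Ef(G_t(x)),\qquad R_tf(x)=\mathbb E\big[f(G_t(x))e^{\delta_t(x,G_t(x))}\big].
$$

For real $\beta$ near $\beta^*$, we have $\exp\{\ell_n(\beta)-\ell_n(\beta^*)\}=(R_0\cdots R_{n-1}1)(0)$.

Put $A_t=|G_t(0)|$, so that $G_t(x)^2\le\rho x^2+A_t^2/(1-\rho)$. By Lemma 2, we can choose $\omega>0$ and $\theta<1$ such that, uniformly,

$$
\rho\,\mathbb Ee^{\omega A_t^2/(1-\rho)}\le\theta,\qquad \mathbb Ee^{3\omega A_t^2/(1-\rho)}\le C .
$$

For complex-valued $C^1$ functions, let $[f]=\sup_x|f'(x)|e^{-\omega x^2}$. Then

$$
[P_tf]\le\theta[f],\qquad |P_tf(0)-f(0)|\le C_0[f].
$$

Both $\delta_t(x,G_t(x))$ and its derivative in $x$ are bounded by $C\tau(1+x^2+A_t^2)$. Hence $f(G_t)(e^{\delta_t}-1)$ and its derivative are bounded by

$$
C\tau\,(|f(0)|+[f])\,(1+x^2+A_t^2)^2\exp\Big\{(\omega\rho+C\tau)x^2+\Big(\frac{\omega}{1-\rho}+C\tau\Big)A_t^2\Big\}.
$$

For small $\tau$, taking expectations gives

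$$
|(R_t-P_t)f(0)|+[(R_t-P_t)f]\le C_1\tau(|f(0)|+[f]).
$$

Choose $s\in(0,1]$ with $2C_0s\le(1-\theta)/2$. Then shrink the neighbourhood so that $2C_1\tau\le\min\{C_0s,(1-\theta)s/2\}$. If $f(0)=1$ and $[f]\le s$, then $c=R_tf(0)$ satisfies

$$
|c-1|\le(1-\theta)/2,\qquad [R_tf/c]\le s .
$$

By induction, $(R_0\cdots R_{n-1}1)(0)$ is a product of $n$ holomorphic factors, each within $1/2$ of one. Summing their principal logarithms extends $\ell_n$ holomorphically to a complex ball of some fixed radius $3r$, with $|\ell_n|\le Cn$.

The defect is therefore $O(n+m)$ on this ball, and it is $O(1)$ at its real points by (i). Let $\beta=\beta'+i\beta''$ with $|\beta'-\beta^*|<r$ and $0<|\beta''|<r$. Restrict the defect to the half-disc

$$
\{\beta'+\zeta\beta''/|\beta''|:\ |\zeta|\le r,\ \operatorname{Im}\zeta\ge0\}.
$$

The two-constants theorem bounds it at $\beta$ by $C(n+m)^{a'}$, where $a'=(4/\pi)\arctan(|\beta''|/r)$. For small $|\beta''|$ we have $a'\le a$. ∎

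By Cauchy's estimates, each $\partial_\beta^jL$ is $a$-additive for every $a>0$, uniformly on compact subsets of $\mathcal B$.

### A.3 Proof of Theorem 1

Choose $a<1-\gamma$. By Lemmas 1(i) and 3(iii), $n^{-1}\int L_n\,d\nu_n$ converges uniformly on a complex neighbourhood of each point. This proves the first assertion.

For the second, the hypothesis and analyticity make $\nu[L(\beta)]$ constant on $\mathcal B$. We first treat a signed law on $[0,1]$-valued sequences, with $L=\ell$. This covers plain codings. Fix a transcendental $\rho\in(0,1)$.

**Step 1: the expansion at $\lambda=0$ vanishes.** Fix $v$, and put $f_n(\lambda)=n^{-1}\int\Lambda_n\,d\nu_n$. Since $\nu$ has mass zero, $f_n(0)=0$ and $f_n=n^{-1}\int\ell_nd\nu_n$ for $\lambda>0$.

By Lemmas 1(i) and 3(i), $f_n$ is within $Cn^{\gamma-1}$ of the constant, uniformly on $(0,1]$. Letting $\lambda\to0$ and then $n\to\infty$ shows that the constant is zero. With Lemma 3(ii), we obtain

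$$
|f_n|\le Cn^{\gamma-1},\qquad |f_n^{(K)}|\le C_Kn^\gamma\qquad\text{on }[0,1].
$$

The Taylor polynomial of degree $K-1$ at zero is thus $O(n^{\gamma-1})$ on $[0,n^{-1/K}]$. Equivalence of norms on polynomials of fixed degree gives $|f_n^{(N)}(0)|\le Cn^{\gamma-1+N/K}$ for $N<K$. Since $K$ is arbitrary,

$$
f_n^{(N)}(0)\to0\qquad\text{for every }N\ge1. \tag{5}
$$

**Step 2: the coefficients.** For $\mathbf t=(t_1,\dots,t_N)$, put

$$
u_{\mathbf t}=\prod_iu_{t_i},\qquad g_{\mathbf t}=\prod_sg^{(n_s)}(0),\qquad n_s=\#\{i:t_i=s\}.
$$

For a partition $\pi$ of $\{1,\dots,N\}$, with $\mathbf t_B=(t_i)_{i\in B}$, define

$$
Q_\pi(\mathbf t)=\sum_{B\in\pi}\ \sum_{i<j\in B}\rho^{|t_i-t_j|},\qquad w_\pi(\mathbf t)=(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}g_{\mathbf t_B}.
$$

For $\chi\in C^1[0,N^2]$, let $\Delta_{\mathbf t}(\chi)=\sum_\pi w_\pi(\mathbf t)\chi(Q_\pi(\mathbf t))$.

At $\lambda=0$, the smoothing law is Gaussian with the original covariances and with means $m_t=(v/2)\sum_{s=1}^n\rho^{|t-s|}$. Leibniz's rule gives

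$$
\partial_\lambda^Ne^{\Lambda_n(\lambda)-\Lambda_n(0)}\big|_{\lambda=0}=\sum_{\mathbf t\in\{1,\dots,n\}^N}u_{\mathbf t}\,g_{\mathbf t}\,\mathbb E\,e^{\sum_iX_{t_i}}. \tag{6}
$$

Faà di Bruno's formula then gives

$$
\partial_\lambda^N\Lambda_n(u;0)=\sum_{\mathbf t\in\{1,\dots,n\}^N}u_{\mathbf t}\exp\Big(\frac{Nv}2+\sum_im_{t_i}\Big)\Delta_{\mathbf t}(e^{v\,\cdot}). \tag{7}
$$

Let $h(\mathbf t)$ be the largest gap between the ordered times. We claim that

$$
|\Delta_{\mathbf t}(\chi)|\le C_N\|\chi\|_{C^1}\,\rho^{h(\mathbf t)}. \tag{8}
$$

This is clear if $h(\mathbf t)=0$. Otherwise split the indices at that gap. Let $\tilde Q_\pi$ be $Q_\pi$ without the pairs that cross the gap.

The sum $\sum_\pi w_\pi e^{v\tilde Q_\pi}$ is the formal cumulant of a family of moments that factorizes across the split. It therefore vanishes for every $v$. So the finitely supported measure $\sum_\pi w_\pi\delta_{\tilde Q_\pi}$ is zero. Since $|Q_\pi-\tilde Q_\pi|\le N^2\rho^{h(\mathbf t)}$, (8) follows.

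**Step 3: from exponentials to test functions.** Let $\mathcal T$ be the set of $\mathbf t\in\mathbb Z^N$ with $\min_it_i=0$. Put $M(\mathbf t)=\int u_{\mathbf t}\,d\nu$.

We have $|M(\mathbf t)|\le C(1+\max_it_i)$ and $h(\mathbf t)\ge\max_it_i/N$. By (8), the series

$$
\Xi(\chi)=\sum_{\mathbf t\in\mathcal T}M(\mathbf t)\Delta_{\mathbf t}(\chi)
$$

defines a continuous linear functional on $C^1[0,N^2]$.

Integrate (7), divide by $n$, and group the terms by translation. The $m_t$ are bounded and tend to a common limit away from the two ends. So (5) and dominated convergence give $\Xi(e^{v\,\cdot})=0$ for all $v>0$. Expanding in $v$ shows that $\Xi$ annihilates polynomials. These are dense in $C^1$, so $\Xi=0$.

**Step 4: isolating one set of distances.** Let $E_j$ be the set of sums of exactly $j$ non-negative integer powers of $\rho$, with repetitions allowed. Put $j^*=N(N-1)/2$ and $E=\bigcup_{j\le j^*}E_j$. The sets $E_j$ are disjoint, because $\rho$ is transcendental.

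Consider a convergent sequence of distinct points of $E$. Along a subsequence, the number of terms is fixed, and each exponent is constant or tends to infinity. At least one tends to infinity, so the limit lies in some $E_j$ with $j<j^*$. Hence every point of $E_{j^*}$ is isolated in $E$.

Every $Q_\pi(\mathbf t)$ lies in $E$, and only the one-block partition gives a point of $E_{j^*}$. Write $Q(\mathbf t)$ for that point. Given $z\in E_{j^*}$, choose $\chi$ equal to one at $z$ and zero on the rest of $E$. This gives

$$
\sum_{\mathbf t\in\mathcal T:\ Q(\mathbf t)=z}g_{\mathbf t}M(\mathbf t)=0. \tag{9}
$$

**Step 5: irreducible configurations.** Associate with $\mathbf t\in\mathcal T$ the polynomial

$$
A(w)=\sum_iw^{t_i}=\sum_{s=0}^mn_sw^s,\qquad m=\max_it_i .
$$

Let $A^*(w)=w^mA(1/w)$, and write $M(A)$ for $M(\mathbf t)$. By transcendence, $Q(\mathbf t)$ determines the multiset of pairwise distances. It therefore determines $m$ and $AA^*$.

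Suppose $A$ is irreducible over $\mathbb Q$, and $\tilde A$ is another such polynomial of degree $m$ with $\tilde A\tilde A^*=AA^*$. Then $A$ divides $\tilde A$ or $\tilde A^*$. Comparing degrees and values at $w=1$ shows that $\tilde A$ is $A$ or $A^*$.

These two polynomials correspond to equally many $\mathbf t$, and they have the same non-zero $g_{\mathbf t}$. So (9) gives

$$
M(A)+M(A^*)=0\qquad\text{for irreducible }A. \tag{10}
$$

For $m=0$, (9) gives $\int u_0^Nd\nu=0$ directly.

Now let $m\ge1$. By Eisenstein's criterion, $A$ is irreducible whenever $n_0\equiv2\pmod4$, the coefficients $n_1,\dots,n_{m-1}$ are even, and $n_m$ is odd. Thus $\bar\nu_{m+1}$ annihilates

$$
u_0^2\,u_m\,R(u_0^4,u_1^2,\dots,u_m^2)
$$

for every polynomial $R$. By the Stone–Weierstrass theorem, the measure $u_0^2u_m\,d\bar\nu_{m+1}$ is zero. So $\bar\nu_{m+1}$ annihilates every monomial that involves both $u_0$ and $u_m$.

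Every non-constant monomial is a translate of one of those covered, for some $m\ge0$. Constants are annihilated by assumption. Hence $\bar\nu=0$.

**Step 6: oriented codings.** Code the sequence, and average its signed law over the $q$ possible starting positions. This gives a signed law $\tilde\nu$ of mass zero on $[0,1]$-valued sequences. Shifting the window by fewer than $q$ places changes $\ell_{qn}$ by $O(1)$. Hence $\nu[L(\beta)]=q\,\tilde\nu[\ell(\beta)]$. By Steps 1–5, $\tilde\nu$ and its reversal sum to zero.

Restrict both to the set $\big((0,1)^{q-2}\times\{0\}\times\{1\}\big)^n$. The reversal vanishes there, because in a reversed code $0$ is never followed by $1$. On the same set, $\tilde\nu_{qn}$ is $1/q$ times the image of $\nu_n$ under a Borel injection. So $\nu_n=0$. ∎

### A.4 Proofs of Propositions 1 and 2

**Proposition 1.** Reversal leaves (2) unchanged. Conversely, suppose the difference is constant. Letting $\lambda\to0$ shows that the constant is zero. The case $T=1$ follows from (6) with $N=1$, so let $T\ge2$.

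Formula (6) holds for all positive $u$. Let $\mathbf n=(n_1,\dots,n_T)$ be the multiplicities of $\mathbf t$, and let $R=(\rho^{|s-t|})$. Up to a factor common to all terms, the expectation in (6) equals

$$
\exp\{(v/8)(2\mathbf n+\mathbf 1)'R(2\mathbf n+\mathbf 1)\}.
$$

Fix a transcendental $\rho$. Exponentials in $v$ with distinct exponents are linearly independent. As in Step 5, whenever $\sum_s(2n_s+1)w^{s-1}$ is irreducible, the monomial $\prod_su_s^{n_s}$ plus its reversal takes the same value at $u$ and $u'$.

Eisenstein's criterion at $3$ applies when $n_1\equiv1\pmod9$, $n_T\equiv0\pmod3$, and all other $n_s\equiv1\pmod3$. Consider the point masses at $u$ and its reversal, minus those at $u'$ and its reversal. This measure annihilates $u_1\cdots u_{T-1}$ times every polynomial in $(u_1^9,u_2^3,\dots,u_T^3)$. It is therefore zero. ∎

**Proposition 2.** Let $\chi$ be a smooth probability density with compact support in $(0,1)^4$. Form a stationary sequence $s_t$ by concatenating independent blocks. With probability $1/2$, a block is one uniform variable. Otherwise it is a four-vector with density

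$$
1+\phi\,\partial_4(\partial_1\partial_3-\partial_2^2)\chi\quad\text{on }(0,1)^4,
$$

where $|\phi|$ is small. Let $y_t=\pm\sqrt{s_t}$, with independent fair signs.

The limiting GARCH(1,1) log-likelihood depends only on the laws of the pairs $(y_t,\sum_{j\ge0}c^js_{t-1-j})$, for $0\le c<1$. Given the block lengths, the characteristic function of $(s_t,\sum_jc^js_{t-1-j})$ factorizes over blocks.

In the factor of a long block with frequencies $(\xi_1,\dots,\xi_4)$, the term in $\phi$ is a multiple of $\xi_4(\xi_1\xi_3-\xi_2^2)$. If the block ends after time $t$, then $\xi_4=0$. Otherwise $\xi_1,\xi_2,\xi_3$ are in geometric progression. In both cases the term vanishes, so these laws do not depend on $\phi$.

Now consider the reversal-invariant moment $\mathbb E(s_0^2s_2+s_0s_2^2)$. Integration by parts shows that $\phi$ contributes to it only when a long block starts at time $-1$. The conditional contribution is then $2\phi$. So this moment is strictly increasing in $\phi$. ∎

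### A.5 Proofs of Theorems 2 and 3

**Theorem 2.** By (M3) and Lemmas 1(i) and 3, the functions $n^{-1}\mathbb E_\phi\partial_\beta^jL_n$ and their $\phi$-gradients converge locally uniformly. Hence $\partial_\beta^jb$ is $C^1$ in $(\phi,\beta)$, with $\phi$-gradient $(\nabla P_\phi)[\partial_\beta^jL(\beta)]$.

(i) If the claim fails, there are $\phi_k\ne\phi_k'$ and $\beta_k\in\mathcal K$ with

$$
|b_k(\phi_k;\beta_k)-b_k(\phi_k';\beta_k)|\le|\phi_k-\phi_k'|/k .
$$

Pass to a subsequence along which $\phi_k\to\phi$, $\phi_k'\to\phi'$, $\beta_k\to\beta$, and $(\phi_k-\phi_k')/|\phi_k-\phi'_k|\to e$. Put $\nu=P_\phi-P_{\phi'}$ if $\phi\ne\phi'$, and $\nu=e'\nabla P_\phi$ otherwise. All derivatives of positive order of $\nu[L(\cdot)]$ vanish at $\beta$. Theorem 1 gives $\bar\nu=0$, contradicting (M4).

(ii) Put $\Gamma(\phi,\beta)=b(\phi;\beta)-b(\phi_0;\beta)$. For $\phi\ne\phi_0$, this is a non-constant analytic function of $\beta$. So at each of its zeros there are $j$ and $i$ such that $\partial_\beta^j\Gamma=0$ and $\partial_{\beta^{(i)}}\partial^j_\beta\Gamma\ne0$, where $\beta^{(i)}$ is the $i$th coordinate.

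By the implicit function theorem, the zeros with $\phi\neq\phi_0$ are covered by countably many graphs. On each graph, one coordinate of $\beta$ is a $C^1$ function of $\phi$ and the other two coordinates.

Consider the tuples $(\beta_1,\dots,\beta_m)\in\mathbb R^{3m}$ that admit a common zero $\phi\ne\phi_0$. They are covered by countably many $C^1$ images of open subsets of $\mathbb R^{d+2m}$. These images are null if $m>d$. For the last claim, use the pair $(\phi,\phi_0)$, of dimension $2d$, in place of $\phi$. ∎

**Theorem 3.** Let $e_T(\mathbf z,\phi)=\sup_{\beta\in\mathcal K}|\eta_k(\mathbf z;\beta)-b_k(\phi;\beta)|$. Derivatives of a holomorphic function on $\mathcal K$ are bounded by a constant times the integral of its modulus over a complex neighbourhood. Lemmas 1 and 3(iii), with $a=1/4$, therefore give

$$
\sup_{\phi\in\Phi}\mathbb E_\phi\,e_T^p\le C_pT^{-p/2}\qquad\text{for every }p\geq1. \tag{11}
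$$

The rest follows the usual concentration argument (Frazier *et al.*, 2018). Write $\varepsilon=\varepsilon_T$. With probability tending to one, $e_T(\mathbf y,\phi_0)\le\varepsilon/3$; we work on this event.

Since $b_k$ is Lipschitz in $\phi$, draws within a small multiple of $\varepsilon$ of $\phi_0$ are accepted with probability at least $1/2$, for large $T$. By (M1), the normalizing constant of (1) is at least $c'\varepsilon^d$.

Take $M=4/c$, with $c$ from Theorem 2(i). If $|\phi-\phi_0|>M\varepsilon$, acceptance requires $e_T(\mathbf z,\phi)\ge c|\phi-\phi_0|/2$. By (11) with $p>d$, these draws contribute at most $CT^{-p/2}\varepsilon^{d-p}$. Their posterior mass is thus $O((\sqrt T\varepsilon)^{-p})$, which proves (i).

For (ii), the bound (11) and the lower bound on the normalizing constant hold equally for the $d+1$ values. By Theorem 2(ii) and compactness, their limits on $\{|\phi-\phi_0|\ge\delta\}$ stay a positive distance from those at $\phi_0$. This set therefore has posterior mass $O(T^{-p/2}\varepsilon^{-d})$, which tends to zero for $p>d$. ∎

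### A.6 Proof of Theorem 4

**Part (i).** Fix $\phi$. On the space of real $1/4$-additive sequences, define the seminorm

$$
\|F\|^2=\limsup_n n^{-1}\operatorname{Var}_\phi F_n .
$$

For a bounded function $f$ of $m$ observations, let $W^f_n$ be the sum of $f$ over all windows of length $m$ in $y_{1:n}$. For these *window sums*, the limit exists uniformly in $\phi$, by (M2).

Split the windows into $m+h$ residue classes and use (M2) within each class. This gives

$$
\|W^f\|^2\le(m+h)(1+C\vartheta^h)\operatorname{Var}_\phi f\qquad\text{for all }h\ge1. \tag{12}
$$

Averaging the second bound of Lemma 1(ii) over the $m$ possible offsets of the blocks gives

$$
\|F-m^{-1}W^{F_m}\|\le Cm^{-1/4}, \tag{13}
$$

uniformly in $\phi$. Hence $n^{-1}\operatorname{Var}_\phi F_n$ converges uniformly in $\phi$ for every $F$. In particular, $\Sigma_k$ exists and is continuous. The seminorm comes from an inner product $(\cdot,\cdot)$. Let $\mathcal H$ be the resulting Hilbert space.

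For an oriented coding, put $\mathcal H_0=\mathcal H$. For a plain coding, let $\mathcal H_0$ be the closure of the $W^f$ with $f$ reversal-invariant. Let $\mathcal V$ be the closed span of the $\partial_\beta^jL(\beta)$, $|j|\ge1$. By (13), $\mathcal V\subset\mathcal H_0$. We show that equality holds.

Let $G\in\mathcal H_0$ be orthogonal to $\mathcal V$, and define $\nu_m(f)=(G,W^f)$. By (12), $\nu_m$ is a signed measure of mass zero with $\|\nu_m\|\le C\sqrt m$. Viewing $f$ as a function of one more coordinate changes $W^f_n$ by a bounded amount. So $\nu$ is a signed law.

By (13), $\nu[F]=(G,F)$. Thus all derivatives of positive order of $\nu[L(\cdot)]$ vanish at $\beta$, and Theorem 1 gives $\bar\nu=0$. This says that $G$ is orthogonal to $\mathcal H_0$, so $G=0$. Hence $\mathcal V=\mathcal H_0$.

For $e\in\mathbb R^d$, consider the functional

$$
F\mapsto(e'\nabla P_\phi)[F]=\lim_n n^{-1}\operatorname{Cov}_\phi(F_n,e'S_n).
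$$

By the Cauchy–Schwarz inequality, it is represented by some $s_e\in\mathcal H$ with

$$
\|s_e\|^2\le\liminf_n e'I_ne/n .
$$

Now let $f$ be a truncation of $e'S_m$. In the reversible case $S_m$ is reversal-invariant, so $W^f\in\mathcal H_0$ in both cases. Also $(s_e,W^f)=\operatorname{Cov}_\phi(f,e'S_m)$. Let $s_e^0$ be the projection of $s_e$ on $\mathcal H_0$. Removing the truncation and using (12) gives

$$
\|s_e^0\|^2\ge\frac{e'I_me}{(m+h)(1+C\vartheta^h)} .
$$

Let $m\to\infty$ and then $h\to\infty$. It follows that $I(\phi)$ exists, that $\|s_e\|^2=e'I(\phi)e$, and that $s_e\in\mathcal H_0=\mathcal V$.

Finally, $e'D_k'\Sigma_k^+D_ke$ is the squared norm of the projection of $s_e$ on the span of the scores up to order $k$. It therefore increases to $\|s_e\|^2$.

**Part (iii).** Take $k\ge k_0$, with $k_0$ from Theorem 2(i) for $\mathcal K=\{\beta\}$. Define the continuous functions of $\phi$

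$$
\Omega=(\Sigma_k+k^{-1}\mathrm{Id})^{-1},\qquad J_k=D_k'\Omega D_k,\qquad A=J_k^{-1}D_k'\Omega .
$$

We have

$$
e'J_ke=\max_w\{2w'D_ke-w'\Sigma_kw-|w|^2/k\}.
$$

So $J_k$ increases in $k$, and by part (i) its limit is $I$. Theorem 2(i) shows that $D_{k_0}$ has full rank on $\Phi$. Hence $J_k\ge c_0\,\mathrm{Id}$, with $c_0>0$ independent of $k\ge k_0$ and $\phi$.

Given a vector $\eta$, let $\tilde\phi$ be a measurable minimizer of $|\eta-b_k(\cdot\,;\beta)|$ over $\Phi$. Set

$$
\hat\phi_k(\eta)=\tilde\phi+A(\tilde\phi)\{\eta-b_k(\tilde\phi;\beta)\}.
$$

Write $\zeta=\eta-b_k(\phi;\beta)$. Theorem 2(i) gives $|\tilde\phi-\phi|\le2|\zeta|/c$. Since $AD_k=\mathrm{Id}$,

$$
\hat\phi_k(\eta)-\phi=A(\phi)\zeta+o(|\zeta|).
$$

The remainder is uniform in $\phi$ and is also bounded by $C|\zeta|$.

Put $\hat\phi=\hat\phi_k(\tilde s)$ if $s=\eta_k$, and $\hat\phi=\tilde s$ in the other case. Let $\hat J$ be $J_k$ evaluated at the point of $\Phi$ nearest to $\hat\phi$. From now on, take $\zeta=\eta_k-b_k(\phi;\beta)$. By (11) with $p=4$, and since $\varepsilon_T=o(T^{-1/2})$,

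$$
T\,\mathbb E\big|\hat J(\hat\phi-\phi)-D_k'\Omega\zeta\big|^2\to0. \tag{14}
$$

Let $\hat q$ be the density on $\Phi$ proportional to $\exp\{-T(\phi-\hat\phi)'\hat J(\phi-\hat\phi)/2\}$. We use the logarithmic Sobolev inequality in the following form (Bobkov and Ledoux, 2000). If a density $\hat q$ on an open convex set satisfies $-\nabla^2\log\hat q\ge\kappa\,\mathrm{Id}$, then

$$
\mathrm{KL}(f\|\hat q)\le\frac1{2\kappa}\int|\nabla\log(f/\hat q)|^2f .
$$

Applying this inequality to a posterior is the idea behind the entropic Cramér–Rao bounds of Aras *et al.* (2019).

By (M3), (M5) and Fubini's theorem, the exact posterior is weakly differentiable for almost every $\mathbf y$, with logarithmic gradient $\nabla\log p(\phi)+S_T$. Taking $\kappa=c_0T$ gives

$$
\mathbb E\,\mathrm{KL}\{p(\cdot\mid\mathbf y)\|\hat q\}\le\frac1{2c_0T}\,\mathbb E\big|\nabla\log p(\phi)+S_T-T\hat J(\hat\phi-\phi)\big|^2 .
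$$

The prior term is bounded, and (14) lets us replace $\hat J(\hat\phi-\phi)$ by $D_k'\Omega\zeta$. Under $P_\phi$,

$$
\mathbb E_\phi S_TS_T'/T\to I,\qquad \mathbb E_\phi\zeta S_T'\to D_k,\qquad T\,\mathbb E_\phi\zeta\zeta'\to\Sigma_k,
$$

and all three sequences are bounded uniformly in $\phi$. Since $\Omega\Sigma_k\Omega\le\Omega$, we obtain

$$
\limsup_T\mathbb E\,\mathrm{KL}\{p(\cdot\mid\mathbf y)\|\hat q\}\le\delta_k:=\frac1{2c_0}\int\operatorname{tr}\{I(\phi)-J_k(\phi)\}\,p(\phi)\,d\phi .
$$

Dominated convergence gives $\delta_k\to0$.

The density $\hat q$ depends on the data only through $\tilde s$. Therefore

$$
\mathbb E\,\mathrm{KL}\{p(\cdot\mid\mathbf y)\|\hat q\}=\mathbb E\,\mathrm{KL}\{p(\cdot\mid\mathbf y)\|p(\cdot\mid\tilde s)\}+\mathbb E\,\mathrm{KL}\{p(\cdot\mid\tilde s)\|\hat q\}.
$$

The last term is non-negative, which proves (iii).

**Part (ii).** Take $\varepsilon_T=0$ and fix $k$. For large $T$, $\eta_k$ is a subvector of $\eta_{k_T}$. So the last identity holds with $\eta_{k_T}$ in place of $\tilde s$. The upper limit in (ii) is thus at most $\delta_k$ for every large $k$, and hence is zero. ∎

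### A.7 Scores of the totally skewed stable law

**Lemma 4.** *For strictly stable laws with skewness $-1$ and index $\alpha\in(1,2)$, the scores for location, scale and $\alpha$ have locally bounded second moments.*

*Proof.* The density is positive on $\mathbb R$, and Fourier inversion shows that it is smooth in $(\alpha,x)$. It is unimodal and bounded, so its total variation is locally bounded in $\alpha$.

A sum of three independent variables with densities of total variations $V_1,V_2,V_3$ has location information at most $(V_1V_2+V_1V_3+V_2V_3)/2$ (Bobkov *et al.*, 2014). A stable variable is such a sum. This handles location.

For the other scores we use the representation of Chambers *et al.* (1976). A standard variable $w$ is positive with probability $1/\alpha$. Put $\kappa=1/\alpha$ if $w>0$, and $\kappa=1-1/\alpha$ otherwise. Given the sign,

$$
\begin{aligned}
\log|w|={}&c(\alpha)+\log\sin(\pi\alpha\kappa V)-\alpha^{-1}\log\sin\{\pi\kappa(1-V)\}\\
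&-(1-\alpha^{-1})\log\sin\{\pi\kappa(1-V)+\pi\alpha\kappa V\}+(1-\alpha^{-1})\log E .
\end{aligned}
$$

Here $c$ is smooth, $V$ is uniform on $(0,1)$, and $E$ is an independent standard exponential variable.

Each sine has an argument that is affine in $V$. At each endpoint $V=0,1$, that argument is either identically $0$ or $\pi$, or stays inside $(0,\pi)$ as $\alpha$ varies. So each log-sine is square-integrable and has a locally bounded $\alpha$-derivative.

Given the sign and $V$, the variable $\log|w|$ therefore belongs to a Gumbel location–scale family. Its scale is smooth in $\alpha$, and its location has a square-integrable $\alpha$-derivative. Rescaling $w$ only shifts that location.

Hence the complete data $(\operatorname{sign}w,V,\log|w|)$ have locally bounded information for scale and for $\alpha$. The scores of $w$ are conditional expectations of the complete scores. ∎
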